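# A Gap in the Number of Obligations for Metric Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Srivathsan and Vishwanath decide Metric Interval Temporal Logic (MITL) by tracking timed obligations and merging redundant ones. Their reduced obligation graph is defined for all of future Metric Temporal Logic (MTL) in the pointwise semantics, but with punctual intervals its nodes may grow without bound. We ask for which formulas they stay bounded.

The *width* of a formula is the supremum of the sizes of the reachable nodes, dead ends included. We prove a gap theorem. If a formula has $n$ temporal subformulas, largest constant $M$, and punctual operators nested $d$ deep, then its width is either at most $7n(M+1)8^{nd}$ or infinite. For $M\ge1$, the largest finite width is $M\cdot2^{\Theta(n^2)}$. Deciding whether the width is finite is EXPSPACE-complete, even with constants $0$ and $1$ only. The formulas of finite width thus form a recognisable extension of MITL whose satisfiability over infinite words remains in EXPSPACE. If only nodes on accepting runs are counted, finiteness is undecidable.

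## 1 Introduction

Metric Temporal Logic [12] attaches time intervals to the operators of Linear Temporal Logic. *Throughout, we consider future MTL in the pointwise semantics.* Its satisfiability problem is undecidable over infinite words [13] and not primitive recursive over finite words [14]. The difficulty comes from punctual intervals such as $[1,1]$. Forbidding them gives MITL, which is EXPSPACE-complete [3].

Bouyer, Srivathsan and Vishwanath [7] recently gave a direct procedure for MITL. It stores a set of timed obligations, and a few local rules eliminate or merge the redundant ones. They show that the resulting graph is correct for all of MTL, and that for MITL its nodes have bounded size. The second fact makes the region quotient finite.

Many punctual formulas also have nodes of bounded size, and the procedure applies to them unchanged. Which formulas are these, and how large can their nodes be? Recent work on tools offers syntactic conditions that keep the number of clocks bounded [1, 6, 11]. We know of no earlier exact test. There is reason to doubt that one exists, since MTL simulates faulty Turing machines [13], and it is undecidable in the continuous semantics whether the models of a formula have bounded variability [10].

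In this paper, we show that the number of obligations cannot grow slowly. Once a reachable node exceeds a singly exponential threshold, arbitrarily many obligations can be produced in an arbitrarily short time. We first recall the graph of [7], fixing its behaviour in three boundary cases, and split its runs into one track per subformula (Section 4). We then prove the gap theorem and show that its exponent is optimal up to a constant factor (Section 5). It follows that finiteness of the region quotient can be decided in exponential space, and that whenever the quotient is finite, satisfiability can be decided in exponential space too (Section 6). Section 2 contains the preliminaries, and Section 3 reviews earlier work and outlines the argument.

## 2 Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a nonempty sequence $w=(a_1,\tau_1)(a_2,\tau_2)\cdots$ with non-decreasing *dates* $\tau_i\in\mathbb R_{\ge0}$. It may be finite or infinite. The dates of an infinite word are required to diverge.

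***Metric Temporal Logic.*** Formulas are in negation normal form:
$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathcal U_I\,\varphi\mid\varphi\,\widetilde{\mathcal U}_I\,\varphi .$$
The interval $I$ is nonempty, with endpoints $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$ written in binary. We write $l\triangleleft x$ when $x$ satisfies the lower bound of $I$. The temporal operators are strict:

- $\psi_1\,\mathcal U_I\,\psi_2$ holds at $i$ if some *witness* $j>i$ has $\tau_j-\tau_i\in I$, satisfies $\psi_2$, and $\psi_1$ holds strictly between $i$ and $j$.
- $\psi_1\,\widetilde{\mathcal U}_I\,\psi_2$ holds at $i$ if, for every $j>i$ with $\tau_j-\tau_i\in I$, either $\psi_2$ holds at $j$ or $\psi_1$ holds somewhere strictly between $i$ and $j$.

A word satisfies $\varphi$ if $\varphi$ holds at position $1$. *Satisfiability* refers to infinite words. We put $\mathbf X_I\xi=\bot\,\mathcal U_I\,\xi$, $\mathbf F_I\xi=\top\,\mathcal U_I\,\xi$, $\mathbf G_I\xi=\bot\,\widetilde{\mathcal U}_I\,\xi$ and $\Box\xi=\xi\wedge\mathbf G\xi$. An omitted interval is $[0,\infty)$.

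***Finite words.*** We treat finite words as unfinished, in the manner of the weak semantics of [8]. In a word of length $N$, the formula $\psi_1\,\mathcal U_I\,\psi_2$ *also* holds at $i$ if $\psi_1$ holds at all later positions and $\tau_i+I$ contains a date $\ge\tau_N$. In particular, $\mathbf X_I\xi$ holds at the last position.

***Parameters.*** The *types* of $\varphi$ are its subformulas with an outermost temporal operator, and $n\ge1$ is their number. The largest finite endpoint is $M$. A type is *bounded* if $u<\infty$, and *punctual* if $I=[c,c]$ with $c\ge1$. The *punctual depth* $d$ is the greatest length of a chain of punctual types, each strictly containing the next as a subformula.

## 3 Existing bounds on obligations and overview of our approach

**The non-punctual approach [3, 7].** If $l<u$, requests made at nearby dates can share a witness. This bounds the number of obligations of each type separately, whatever the rest of the formula does. For a punctual type, requests at different dates share nothing. Any bound must then come from the way the whole formula limits those requests.

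**The syntactic approach [1, 6, 11].** TEMPORA [1] admits punctual operators at the outermost level. The notion of width that we use comes from [6], where it is defined for one-clock alternating timed automata and shown to be bounded for *one-sided* MTL. MightyPPL [11] handles *existentially punctual* formulas. In the future fragment, these have no punctual type inside the left argument of an Until or the right argument of a dual Until. All these fragments exclude punctual operators under $\mathbf G$. Flat-MTL [5], which is decided in exponential space by other means, allows them under a time-bounded $\mathbf G_I$ only.

**The variability approach [9, 10].** If a bound on the number of changes per time unit is given, MTL is EXPSPACE-complete [9]. Furia and Spoletini [10] asked whether a formula enforces such a bound on all its models, and proved this undecidable in the continuous semantics. This is the closest earlier question that we know. Width differs in two ways: it counts obligations rather than events, and it counts them on all finite runs.

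**Our approach.** Obligations are created only by obligations of larger formulas. Fix a punctual type $\chi$ and one unit of time. Each non-punctual type is sensitive to at most six dates in this unit. By induction, the punctual types containing $\chi$ are sensitive to exponentially many. Between these dates, each of these types behaves like an automaton with four states. So if many $\chi$-obligations accumulate, some stretch of the run is a loop that creates one. We repeat that loop many times within a tiny interval.

Short witnesses of unboundedness are familiar from Rackoff's work on vector addition systems [15]. Two obstacles are specific to obligations. First, deadlines are guessed in advance, so guesses made before the loop may have to be revised. Second, the other punctual types may fall due any number of times inside the loop, and this cannot be reproduced in the copies. Omitting these events changes which transitions are minimal and which merges occur. We repair the run from the outermost types inwards, without disturbing $\chi$.

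## 4 Obligations and width

Fix a formula $\varphi$. We present the reduced obligation graph of [7] using absolute dates. An *obligation* is a triple $(\psi,b,e)$ of a type, a *birth* and a *deadline*, with $e=\infty$ for unbounded types. At date $\tau$, its age and waiting time in the sense of [7] are $\tau-b$ and $e-\tau$. A *node* is a finite set of obligations. The arguments and interval of a type $\psi$ are always called $\psi_1,\psi_2$ and $I$.

Let $a$ be a letter and $R$ a set of types. The pair $(a,R)$ *forces* a subformula $\xi$ if $\xi$ evaluates to true when its outermost temporal subformulas are read as "belongs to $R$" and its remaining literals are evaluated on $a$. This is monotone in $R$.

**Definition 4.1 (Step).** A step reads $(a,\tau)$ with a set $R$ of *requests*, in three stages.

1. *Delay.* The step is blocked if an Until obligation has $e<\tau$. A dual Until obligation vanishes if $e<\tau$, or if $e=\tau$ and $I$ is right-open. A remaining obligation is *ripe* if $e=\tau$ (for bounded Until types) or $l\triangleleft\tau-b$ (for all other types).

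2. *Letter.* For each type, let $\alpha$ and $\beta$ say whether $(a,R)$ forces $\psi_1$ and $\psi_2$.
   - An Until obligation is *dropped* if it is ripe and $\beta$ holds, and is *kept* otherwise. It *demands* $\psi_2$ if dropped and $\psi_1$ if kept.
   - A dual Until obligation is dropped if $\alpha$ holds, and is kept otherwise. It demands $\psi_1$ if dropped and $\psi_2$ if ripe.

   The step is blocked unless $(a,R)$ forces every demanded formula.

3. *Insertion.* Each $\psi\in R$ gives a fresh obligation $(\psi,\tau,e^*)$. For a bounded Until, $e^*$ is guessed in $\tau+I$. Otherwise $e^*=\tau+u$. If no $\psi$-obligation was kept, the fresh one is added. If some were, let $(\psi,b,e)$ be the youngest.
   - *Bounded Until.* If $e-\tau\in I$, discard the fresh obligation (**Remove-new**). Otherwise, if $e^*-b\in I$, replace $e$ by $e^*$ (**Modify-old**). Otherwise add the fresh obligation.
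   - *Bounded dual Until.* If $l\triangleleft e-\tau$, replace $e$ by $e^*$ (**Merge-overlapping**). Otherwise add the fresh obligation.
   - *Unbounded Until.* Retain only the oldest obligation and the fresh one.
   - *Unbounded dual Until.* Discard the fresh obligation.

A request $\psi\in R$ is *needed* if some demanded formula is not forced by $(a,R\setminus\{\psi\})$. Such a demand always comes from a type strictly containing $\psi$.

An *initial set* for $a$ is obtained by descending through the Boolean structure of $\varphi$, taking both sides of each conjunction and one side of each disjunction. All literals and constants reached must hold on $a$, and the types reached form the set. Thus $(a,R)$ forces $\varphi$ exactly when $R$ contains an initial set for $a$.

**Definition 4.2 (Runs and width).** A *run* on $w$ is a sequence of steps reading $w$ from the empty node, such that $R_1$ is an initial set and all later requests are needed. An infinite run is *accepting* if no Until obligation stays forever. The *width* of $\varphi$ is the supremum of the sizes of the nodes on finite runs.

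Dropping whenever possible and making only needed requests is what [7] calls a minimal extension. We omit the identifiers of [7], which serve only to express acceptance. We have also fixed three boundary cases:

- A fresh obligation is distinct from the existing ones until the insertion stage, even after a zero delay.
- A dual Until obligation with a right-open interval vanishes at its deadline.
- Merge-overlapping tests only the lower bound of $I$. This matters only for right-open intervals and simultaneous requests.

**Example 4.3.** The formula $\Box(\neg\mathit{req}\vee\mathbf F_{[1,1]}\mathit{ack})$ has infinite width. Adding the conjunct $\Box(\neg\mathit{req}\vee\mathbf G_{[0,1)}\neg\mathit{req})$ makes the width finite, although the result is neither flat nor existentially punctual and its models have no bound on their variability. Adding $\Box(\neg\mathit{ack}\vee\mathbf G_{[0,1)}\neg\mathit{ack})$ instead leaves the width infinite, because a burst of requests fails only one time unit later. The flat formula $\mathbf G_{[0,1]}(\neg\mathit{req}\vee\mathbf F_{[1,1]}\mathit{ack})$ has infinite width, so finite width and flatness are incomparable.

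The obligations of one type depend on the rest of a run only through three bits per position. A *$\psi$-input* consists of a sequence of dates and bits $\alpha_i,\beta_i,r_i$, where $r_i$ says whether $\psi$ is requested. A *track* on this input is a sequence of sets of $\psi$-obligations obtained from the empty set by the three stages, without blocking. Infinite tracks must be accepting. A request at $i$ is *valid* if $\psi$ holds at $i$ when $\psi_1$ and $\psi_2$ are given the truth values $\alpha_j$ and $\beta_j$ at each position $j$.

The first lemma is a local form of the counting argument of [7, Section 5].

**Lemma 4.4.** *Consider one set of a track of $\psi$.*

1. *If $\psi$ is not punctual, the set has at most $2(M+1)$ obligations. At most six of their dates $b+l$, $b+u$, $e$ lie in any open interval of length one.*
2. *If $I=[c,c]$, every obligation has $e=b+c$, and insertion at date $\tau$ just adds $(\psi,\tau,\tau+c)$ to the set.*

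**Lemma 4.5.** *An input has a track if and only if all its requests are valid. In particular, an input with a track still has one after some requests are deleted.*

A *pre-run* on $w$ consists of sets $R_i$, with $R_1$ initial, and a track for every type on the input that these sets induce. It is a run if all requests after the first position are needed. The next lemma turns pre-runs into runs.

**Lemma 4.6 (Trimming).** *Let $A$ be a set of types that includes every type containing one of its members. Suppose that in a pre-run on $w$, all requests of types in $A$ after the first position are needed. Then $w$ has a run, accepting if $w$ is infinite, with the same tracks for the types in $A$.*

For infinite words, the following consequence is the correctness result of [7]. We also need it for finite words.

**Proposition 4.7.** *A word satisfies $\varphi$ if and only if it has a run, accepting if the word is infinite.*

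By Lemma 4.4, MITL formulas have finite width. So do existentially punctual formulas. There, a type that is or contains a punctual type is requested only initially or when an obligation of a larger type is dropped. Each request causes at most one drop, so induction from the outside bounds the total number of such requests.

## 5 The gap theorem

A *window* is an interval $(t,t+1)$ with $t$ an integer. For a punctual type $\chi$, let $\nu(\chi)$ be the supremum, over all windows and all nodes on finite runs, of the number of $\chi$-obligations of the node born in the window.

We say that $\chi$ has a *burst* if there is a finite word $w_0$ with the following property. For every $m$ and every $\eta>0$, the word $w_0$ can be extended by less than $\eta$ time units so that some run ends with at least $m$ $\chi$-obligations born during the extension. A burst clearly makes the width infinite.

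**Lemma 5.1.** *Let $\chi$ be punctual, and let $6\le B<\infty$ satisfy $\nu(\psi)\le B$ for every punctual type $\psi$ strictly containing $\chi$. If $\nu(\chi)>8^nB$, then $\chi$ has a burst.*

The lemma assumes nothing about the other punctual types. This allows an induction on nesting, which gives our main result.

**Theorem 5.2 (Gap).** *For every MTL formula, either the width is at most*
$$7n(M+1)\,8^{nd},$$
*or some punctual type has a burst and the width is infinite.*

Each level of nesting costs a factor $2^{O(n)}$, and this cost is real. One untimed counter can divide the word into exponentially long blocks. Each level can then use that same counter to turn one punctual obligation into a whole block of them.

**Theorem 5.3 (Tightness).** *For all $k\ge2$ and $d,M\ge1$, there is a formula over a fixed alphabet, with $O(k+d)$ operators, punctual depth $d$ and largest constant $M$, whose width is finite and at least $M\cdot2^{kd}$. A node of at least this size lies on an accepting run.*

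*Consequently, the largest finite width of a formula with at most $n$ types and constants at most $M$ is $M\cdot2^{\Theta(n^2)}$.*

## 6 Deciding finite width

The region equivalence of [7, Section 6], adapted there from [2], applies to the nodes of any MTL formula. Its reachable quotient is finite exactly when the width is finite. By Theorem 5.2, an exploration of the quotient can stop as soon as one node exceeds the threshold.

**Theorem 6.1.** *Deciding whether an MTL formula has finite width is EXPSPACE-complete. Hardness holds already for punctual depth $1$ and constants in $\{0,1\}$.*

**Theorem 6.2.** *Satisfiability of MTL formulas of finite width is EXPSPACE-complete, with no bound on the width given in the input. Hardness holds already for punctual depth $1$ and constants in $\{0,1\}$.*

By contrast, MITL with unary constants is in PSPACE [7]. Our lower bounds adapt the usual encoding of Turing machines in timed logics [4]. The new point in Theorem 6.2 is that finiteness alone implies an exponential bound.

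In view of Example 4.3, one might prefer not to count dead ends. No algorithm handles that notion.

**Proposition 6.3.** *It is undecidable whether the nodes on the accepting runs of a given MTL formula have bounded size.*

## 7 Conclusion

The formulas for which the obligation method yields a finite region graph can be recognised, and their satisfiability has the same worst-case complexity as that of MITL. For every other formula, unboundedness already shows within an arbitrarily short interval of time.

The proof relies on the fact that obligations create only obligations of smaller formulas. General one-clock alternating timed automata can reset their clock on cycles, and we do not know whether bounded width in the sense of [6] is decidable for them. Another question is whether a gap persists when dead ends are pruned by looking a fixed time ahead.

## A Appendix for Section 4

### A.1 Proof of Lemma 4.4

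An unbounded type has at most two obligations, so let $\psi$ be bounded. The rules maintain $e-b\in I$ for Until and $e\ge b+u$ for dual Until. At date $\tau$, all deadlines lie in $[\tau,\tau+u]$.

List the obligations in order of creation as $(b_1,e_1),(b_2,e_2),\dots$. We claim that births and deadlines strictly increase, and that
$$e_i\le b_{i+1}+l,\qquad e_{i+1}\ge b_i+u.\tag{1}$$
Since deadlines increase along the list, dropping and vanishing remove a prefix of it, which preserves the claim.

Consider an insertion at date $\tau$ with youngest obligation $(b,e)$.

- *Until.* If Remove-new fails, then $e-\tau$ lies below $I$, because $e-\tau\le e-b\in I$. So $b<\tau$ and $e<e^*$, and Modify-old can only increase the last deadline. If that rule fails too, then $e^*-b$ lies above $I$, because $e^*-b\ge e^*-\tau\in I$. This gives (1) for the new pair.
- *Dual Until.* Merging does not decrease the last deadline. Without a merge, $e-\tau$ lies below $I$. Hence $e\le\tau+l$ and $b+u\le e<\tau+u=e^*$, as required.

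If $l<u$, then (1) gives $b_{i+2}\ge b_i+1$ and $e_{i+2}\ge e_i+1$. So there are at most $2(M+1)$ obligations, and an open interval of length one contains at most two dates of each of the three kinds.

If $l=u=c$, then by induction every obligation has $e=b+c$, and a rule prevents the addition of the fresh obligation only when that obligation is already present. This proves part 2. For $c=0$ it leaves at most one obligation, which completes part 1. ∎

### A.2 Proof of Lemma 4.5

**Dual Until.** Say that an obligation *covers* the dates at which it would be ripe and would not have vanished. A fresh obligation covers $\tau+I$. A merged obligation covers exactly the union of the two intervals it replaces, by the merging condition. In the unbounded case, a discarded obligation covers nothing new. All obligations are dropped when $\alpha$ holds.

Hence a ripe obligation exists at position $j$ exactly when some request $i<j$ has $\tau_j-\tau_i\in I$ and $\alpha$ fails at all positions strictly between $i$ and $j$. The step blocks exactly when, in addition, $\beta_j$ fails. This is the condition for $j$ to refute the validity of a request.

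**Until, from validity to a track.** For each request $i$, fix a witness $j(i)$. If $i$ is valid only by the clause for finite words, put $j(i)=\infty$. In the bounded case, guess the deadline $\tau_{j(i)}$, or a date of $\tau_i+I$ not before the last date if $j(i)=\infty$.

Let the *owner* of an obligation be a request that supplied its deadline (bounded case) or its birth (unbounded case). By induction, each obligation present after position $k$ has an owner $i\le k<j(i)$. Indeed, at position $k+1$ its deadline has not passed. If $j(i)=k+1$, it is ripe and $\beta_{k+1}$ holds, so it is dropped. Otherwise $\alpha_{k+1}$ holds, so it does not block. Thus we get a track in which no obligation stays forever.

**Until, from a track to validity.** Fix a request $i$.

Suppose $\psi$ is bounded. Insertion at $i$ leaves an obligation with $b\le\tau_i$ and $e-\tau_i\in I$. A later Modify-old at date $\tau$ preserves this, because
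$$e^*-\tau\le e^*-\tau_i\le e^*-b$$
and both outer terms are in $I$. While this obligation is kept, $\alpha$ holds. If it is dropped, that position is a witness. If it is never dropped, no date exceeds its deadline, which is at most $b+u$. The word is then finite, and the clause for finite words applies.

Suppose $\psi$ is unbounded. Consider the first position $j>i$ that drops an obligation with birth $\ge\tau_i$. Before $j$, the youngest obligation has such a birth and is kept, so $\alpha$ holds. If $j$ exists, it is therefore a witness. If it does not exist and the word is finite, the clause for finite words applies. In an infinite track $j$ must exist: an obligation born before $\tau_i$ eventually leaves, and afterwards the oldest obligation can leave only by being dropped. ∎

### A.3 Proof of Lemma 4.6

Order the types so that each precedes its strict subformulas and the types in $A$ come first. Treat the types $\psi\notin A$ in this order.

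To treat $\psi$, delete it from every $R_i$ with $i\ge2$ where it is not needed. All demanded formulas remain forced. No kept obligation becomes droppable, since forcing is monotone. So the tracks of all other types remain tracks. The bits $\alpha_i,\beta_i$ of $\psi$ itself do not change, and Lemma 4.5 supplies a new track for its remaining requests.

Every remaining request of $\psi$ or of an earlier type, after position $1$, is needed because of a demand from a still earlier type. The track of that type never changes again, and the sets $R_i$ only shrink. So the request stays needed, and the final pre-run is a run. ∎

### A.4 Proof of Proposition 4.7

Given a run, Lemma 4.5 and induction on $\psi$ show that $\psi\in R_i$ implies that $\psi$ holds at $i$. Since $(a_1,R_1)$ forces $\varphi$, the word satisfies $\varphi$.

Conversely, for $i\ge2$ let $R_i$ be the set of types true at $i$. Let $R_1$ be an initial set of types true at position $1$. All requests are valid, so Lemma 4.5 gives a pre-run. Apply Lemma 4.6 with $A=\emptyset$. ∎

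## B Appendix for Section 5

### B.1 Proof of Lemma 5.1

Fix a finite run $\rho$ whose last node has $K>8^nB$ obligations of type $\chi$ born in a window $W=(t,t+1)$. Let $\Theta^0$ be the last node of $\rho$ with date at most $t$, or the empty node if there is none.

Call a type *controlled* if it is non-punctual or strictly contains $\chi$. The other types, including $\chi$, are *free*. A date of $W$ is *critical* if it equals $b+l$, $b+u$ or $e$ for an obligation of controlled type in $\Theta^0$. By Lemma 4.4, a non-punctual type contributes at most six critical dates, and a controlled punctual type $\psi$ at most $\nu(\psi)$. So there are at most $(n-1)B$ critical dates. They divide $W$ into $h\le nB$ open intervals, called *segments*.

A *cut* is a position $p$ of $\rho$, other than the last, with $\tau_p<\tau_{p+1}$. Let $p<q$ be cuts whose dates lie in one segment $S$. We call the positions $p+1,\dots,q$ the *block*.

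Define $w_m$ to be the first $p$ positions followed by $m$ copies of the block. The copies have the same letters and request sets as the block, and their delays are multiplied by a factor $\varepsilon>0$. Take $\varepsilon$ so small that $w_m$ ends before $\tau_{p+1}$, and before every deadline greater than $\tau_p$ in the node at $p$. All new dates then lie in $S$, and each copy begins with a positive delay.

**Lemma B.1.** *For each type $\psi$, the cuts in $S$ can be given at most four colours so that the following holds. If $p<q$ have the same colour, then $\psi$ has a track on $w_m$. For controlled $\psi$, this track demands at each position the same formulas as at the corresponding position of $\rho$. For free $\psi$, it has no ripe obligation after position $p$.*

*Proof.* **Case 1: $\psi$ is controlled, and is not a bounded Until with $l=0<u$.** The *status* of a set of $\psi$-obligations at a given date records:

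- for a bounded Until, whether the set is empty;
- for an unbounded Until, whether it has a ripe obligation and whether it has an unripe one;
- for a dual Until, whether it is empty and whether it has a ripe obligation.

Consider any track that agrees with $\rho$ up to $\Theta^0$, and a step between two dates of $S$. We show that blocking, the demands and the new status depend only on the old status, the bits $\alpha,\beta,r$, and whether the delay is zero.

*Delay.* A zero delay changes nothing. For a positive delay there are three possibilities.

- If $l\ge1$, no date $b+l$ or $e$ lies in $S$. Those inherited from $\Theta^0$ are critical or outside $W$, and those set later are beyond $W$. So the delay changes nothing.
- If $l=0<u$, no deadline lies in $S$, for the same reason. All obligations survive and become ripe.
- If $u=0$, the delay empties a dual Until set, and is blocked by a nonempty Until set.

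*Letter.* Bounded Until obligations are never ripe in $S$ if $l\ge1$, and are always ripe if $u=0$. Hence, for every kind of type, the status and $\alpha,\beta$ determine the demands and the status of the kept set.

*Insertion.* The set becomes nonempty, which settles the bounded Until case. For the other types, the fresh obligation is ripe exactly when $0\in I$, and ripeness is monotone in age. An unbounded Until set therefore gains the kind (ripe or unripe) of the fresh obligation and loses no kind. A dual Until set has a ripe obligation afterwards exactly when it had one before or $0\in I$.

Colour each cut by its status. Follow $\rho$ up to $p$, and continue through the copies with arbitrary guesses. If $p$ and $q$ have the same colour, every copy repeats the statuses and demands of the block.

**Case 2: $\psi$ is a bounded Until with $l=0<u$.** Here $(0,1)\subseteq I$. We use two facts.

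- (a) An obligation with $e>\tau$ is the youngest, by (1). While $e>\tau$, Remove-new discards every fresh obligation, since $0<e-\tau\le e-b\in I$.
- (b) No birth $b$ has $b+u\in S$. So the test $e^*-b\in I$ has the same outcome for all $e^*>b$ in $S$. In particular, if Remove-new fails and both $e$ and $e^*$ lie in $S$, then Modify-old applies.

At a cut $p$, every deadline is at least $\tau_{p+1}>\tau_p$. By (a) there is at most one obligation. Colour the cut *empty* if there is none, *near* if its deadline is in $S$, and *far* otherwise.

If $p$ is far, then by (a) this obligation is kept and no other appears, both in the block and in the copies. The demands agree.

Now let $p$ and $q$ be both empty or both near. No deadline beyond $S$ is stored during the block, since by (a) it would make $q$ far. By (b), there is then at most one obligation throughout the block. Its status is *empty*, *unripe* or *ripe*, and changes as follows.

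- A zero delay changes nothing. A positive delay is impossible from *ripe*, preserves *empty*, and takes *unripe* to either *unripe* or *ripe*.
- The letter stage and its demands are determined by the status and $\alpha,\beta$.
- A request takes *empty* to *unripe*, or possibly to *ripe* if $0\in I$. It preserves *unripe*. It preserves *ripe* if $0\in I$, and otherwise takes *ripe* to *unripe*.

Repeat the block's sequence of statuses in each copy. We realise this sequence by choosing the guesses. When a request takes *empty* to *ripe*, guess the current date. When the status becomes *unripe*, guess the date at which it is next to become *ripe*, or $\tau_{p+1}$ if there is no such date. These guesses lie in $S$ and are legal. By (b), they never create a second obligation. All other guesses are discarded by Remove-new.

If $p$ is near, the deadline $e$ pending at $p$ must also be replaced by the date $e'$ chosen by the same rule. Both $e$ and $e'$ lie in $S$ and exceed $\tau_p$. Since $e$ is not critical, it was guessed at a position $i\le p$ with $\tau_i\in W$. Guess $e'$ there instead. This is legal because $e'-\tau_i\in(0,1)$. The Remove-new test does not involve the guess, and by (b) the Modify-old test has the same outcome as before. From $i$ to $p$, the obligation is unripe with either deadline, and (a) applies. So no demand up to $p$ changes.

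**Case 3: $\psi$ is free.** Follow $\rho$ up to $p$. By Lemma 4.4(2) and the choice of $\varepsilon$, no obligation is ripe in the copies, and no Until deadline is passed. A dual Until track therefore cannot block, and one colour suffices.

For an Until type, use three colours: there is no obligation; there are obligations, all born before $W$; some obligation was born in $W$. An obligation born in $W$ cannot be dropped in $W$. So with the first colour, the block has no request, and the track stays empty. With the second colour, take an obligation present at $q$. With the third, take one born in $W$ and present at $p$. In both cases this obligation is kept throughout the block. Hence $\alpha$ holds throughout the block, and the copies do not block. ∎

We return to Lemma 5.1. Let $s_1<\dots<s_K$ be the births of the $K$ chosen obligations. For $j<K$, the last position with date $s_j$ is a cut. At most $h-1$ of these cuts have critical dates. Since
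$$K>8^nB\ge(4^n+1)\,nB\ge(4^n+1)\,h,$$
more than $4^nh$ of them lie in segments. Two of them, $p<q$, therefore lie in the same segment and have the same colour for every type. Lemma B.1 gives a pre-run on $w_m$.

The block contains a request of $\chi$, since an obligation is born at $\tau_q$. So the $m$ copies create $\chi$-obligations at $m$ distinct dates. None of these reaches its deadline, and none is dropped. For an Until type, this is because none is ripe. For a dual Until type, the obligation born at $\tau_p$ is kept throughout the block in $\rho$, so $\alpha$ fails throughout the block and its copies.

Let $A$ consist of $\chi$ and the types containing it. In $\rho$, each request of a type in $A$ after position $1$ is needed because of a demand from a type strictly containing $\chi$. Such a type is controlled. At each corresponding position of the pre-run, the letter, the request set and that demand are the same, so the request is still needed.

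Lemma 4.6 now gives a run on $w_m$ with the same $\chi$-track. Since $m$ is arbitrary and $\varepsilon$ can be arbitrarily small, $\chi$ has a burst. ∎

### B.2 Proof of Theorem 5.2

Suppose no type has a burst. Let the *level* of a punctual type $\chi$ be the greatest length of a chain of punctual types, each strictly containing the next, that ends in $\chi$. By induction, a type of level $j$ has $\nu(\chi)\le6\cdot8^{nj}$: apply Lemma 5.1 with $B=6\cdot8^{n(j-1)}$.

In a node at date $\tau$, the $\chi$-obligations have distinct births in $[\tau-M,\tau]$. This interval meets at most $M+1$ windows and contains at most $M+1$ integers. So there are at most $7(M+1)8^{nd}$ such obligations. A non-punctual type has at most $2(M+1)$ obligations by Lemma 4.4. Summing over the $n$ types gives the bound. ∎

### B.3 Proof of Theorem 5.3

**A counter.** We use a standard binary counter. Define an infinite word $v$ with letters $v_i=(f_i,x_i,y_i,z_i)\in\{0,1\}^4$. It begins with $\#=(1,0,1,1)$, followed by $k-1$ letters $(0,0,0,0)$, and continues by
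$$\begin{aligned}f_{i+k}&=f_i,& y_{i+k}&=f_i\vee(x_{i+k-1}\wedge y_{i+k-1}),\\ x_{i+k}&=x_i\oplus y_i,& z_{i+k}&=f_i\wedge x_{i+k-1}\wedge y_{i+k-1}.\end{aligned}$$
The bit $f$ marks the start of each row of $k$ letters. The bits $x$ of successive rows count modulo $2^k$, with carries $y$, and $z$ signals overflow. So $\#$ occurs exactly at the positions $jL+1$, where $L=k2^k$.

Write the recurrence as $v_{i+k}=g(v_i,v_{i+k-1})$, and put
$$\mathsf{Cnt}_k=v_1\wedge\mathbf X(v_2\wedge\cdots\wedge\mathbf Xv_k)\ \wedge\ \Box\bigvee_{\gamma,\gamma'}\bigl(\gamma\wedge\mathbf X^{k-1}(\gamma'\wedge\mathbf X\,g(\gamma,\gamma'))\bigr).$$
This formula has size $O(k)$. It holds exactly on the words whose letters spell $v$ or a prefix of $v$. When letters have further components, a condition on one component abbreviates a disjunction of letters.

**The formula.** Give each letter an additional bit $s$. Put $\chi_{d+1}=\top$ and, for $1\le j\le d$,
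$$\pi_j=\mathbf F_{[M,M]}\chi_{j+1},\qquad\chi_j=\pi_j\,\mathcal U\,\#.$$
The formula is
$$\mathsf{Cnt}_k\wedge\Box\bigl(\neg s\vee(\chi_1\wedge\mathbf G_{[0,1)}\neg s)\bigr).$$

**The width is finite.** By Proposition 4.7, the word of any finite run follows $v$, and its $s$-positions are at least one time unit apart. We bound the number of requests in any closed interval of length one.

The type $\chi_1$ is requested only at position $1$ and at $s$-positions, so at most three times per interval. Suppose $\chi_j$ is requested at most $r$ times per interval. A request of $\pi_j$ is needed only where a $\chi_j$-obligation is kept. All such obligations are dropped at each $\#$, so $\chi_j$ was requested fewer than $L$ positions earlier. Hence $\pi_j$ is requested at most $L(r+1)$ times per interval.

For $j<d$, a request of $\chi_{j+1}$ is needed only where a $\pi_j$-obligation is dropped. Distinct drops come from distinct requests made exactly $M$ time units earlier, so the same bound holds for $\chi_{j+1}$. By induction, every $\pi_j$ has boundedly many requests per interval, and hence boundedly many obligations.

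**The width is large.** For $1\le j\le d$, call $[(j-1)M,jM)$ *phase $j$*, and place a position at each multiple of $L^{-j}$ in it. After phase $d$, continue forever at the multiples of $L^{-d}$. Let the letters follow $v$, with $s$ true exactly at the dates $0,\dots,M-1$.

The $\#$-positions of phase $j$ are at the multiples of $L^{-(j-1)}$. So every position of phase $j$ is followed by a position exactly $M$ later, and for $j<d$ this is a $\#$-position of phase $j+1$. By downward induction, $\chi_j$ holds at every $\#$-position of phase $j$. The word is thus a model, and has an accepting run.

In this run, $\chi_1$ is requested at the $M$ $\#$-positions of phase $1$. A request of $\chi_j$ at a $\#$-position of phase $j$ forces requests of $\pi_j$ at the next $L-1$ positions. For $j<d$, each of these forces a request of $\chi_{j+1}$ at its own $\#$-position in phase $j+1$. So $\pi_d$ is requested at $M(L-1)^d\ge M2^{kd}$ distinct dates of phase $d$. All these obligations are pending at the last position of that phase.

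The last claim of the theorem follows by taking $k=d$, and from Theorem 5.2 with $d\le n$. ∎

## C Appendix for Section 6

### C.1 Upper bounds in Theorems 6.1 and 6.2

The *relevant dates* of a node at date $\tau$ are $\tau$ itself, the finite deadlines, and the births $b\ge\tau-M$. Two nodes are *region equivalent* if some bijection between them preserves:

- types, the order of births within each type, and relevance of births;
- every comparison between an integer and a difference of two relevant dates.

A new date, whether the next timestamp or a guess, can be matched in an equivalent node by placing its fractional part in the same relative position [2]. Every test in Definition 4.1 is one of the preserved comparisons, or else a ripeness test on an irrelevant birth, which succeeds. So region equivalence is a time-abstract bisimulation.

Relevant dates lie within $M$ of $\tau$. The region of a node with $K$ obligations can therefore be stored, and its successors enumerated, in space polynomial in $K$ and the size of the input. In particular, the reachable quotient is finite exactly when the width is finite.

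Put $K=7n(M+1)8^{nd}$, which is singly exponential. By Theorem 5.2, the width is infinite exactly when some reachable node has more than $K$ obligations. Guess a path of regions, and stop at the first such node. A step adds at most $n$ obligations, so this takes exponential space. Savitch's theorem gives the upper bound in Theorem 6.1.

If the width is finite, all reachable regions have exponential size. Add one clock, reset at each position where it is at least $1$. The dates diverge exactly when this clock is reset infinitely often. Bounded Until obligations then leave automatically. So the run is accepting exactly when each unbounded Until type infinitely often has no obligation or drops its oldest one. These are generalised Büchi conditions, which can be checked on the fly in exponential space. Proposition 4.7 gives the upper bound in Theorem 6.2. ∎

### C.2 Lower bounds in Theorems 6.1 and 6.2

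Fix a deterministic Turing machine deciding an EXPSPACE-complete language in exponential space, and an input of length $r\ge1$. Choose $k\ge2$, polynomial in $r$, such that $L=k2^k$ exceeds both $r$ and the space used.

Pad the configurations to length $L$ with the blank $\sqcup$, repeat the final one forever, and concatenate them into $c_1c_2\cdots$. As usual,
$$c_{i+L}=\delta(c_{i-1},c_i,c_{i+1})\qquad(i\ge2)$$
for a fixed function $\delta$. We may assume that $c_1\ne\mathit{acc}$, and that the machine accepts exactly when $c_{jL+1}=\mathit{acc}$ for some $j$.

A letter consists of a counter letter and a cell symbol. Let $\Phi$ be the conjunction of:

1. $\mathsf{Cnt}_k\wedge\Box\,\mathbf X_{(0,\infty)}\top$;
2. $c_1\wedge\mathbf X\bigl(c_2\wedge\cdots\wedge\mathbf X\bigl(c_r\wedge((\sqcup\wedge\neg\#)\,\mathcal U\,(\#\wedge c_{L+1}))\bigr)\bigr)$;
3. $\Box\bigl(\neg\#\vee(\mathbf F_{[1,1]}\#\wedge(\mathit{acc}\vee\mathbf G_{[0,1)}\neg\#))\bigr)$;
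4. $\Box\bigvee_{\sigma_1,\sigma_2,\sigma_3}\bigl(\sigma_1\wedge\mathbf X(\sigma_2\wedge\mathbf X\sigma_3\wedge\mathbf F_{[1,1]}\,\delta(\sigma_1,\sigma_2,\sigma_3))\bigr)$.

This formula is computable in polynomial time. It has punctual depth $1$ and constants $0$ and $1$.

**If the machine rejects, the width is finite.** Let a word of length $N$ satisfy $\Phi$. Its dates strictly increase by conjunct 1. We prove by induction, for each $p=jL+1<N$:

> $H(p)$: the first $p$ cell symbols are $c_1,\dots,c_p$, and $\tau_{i+L}=\tau_i+1$ whenever $i+L\le p$.

Conjunct 2 gives $H(1)$. Assume $H(p)$ and $p+L<N$. Since $c_p\ne\mathit{acc}$, conjunct 3 gives $\tau_{p+L}\ge\tau_p+1$, so $\tau_N>\tau_p+1$. Every formula $\mathbf F_{[1,1]}\xi$ true at a position up to $p$ therefore has an actual witness. The witness for $\mathbf F_{[1,1]}\#$ at $p$ must be $p+L$, so $\tau_{p+L}=\tau_p+1$.

If $p=1$, conjunct 2 now gives $H(p+L)$. Otherwise, by conjunct 4, the $L-1$ positions strictly between $p-L$ and $p$ have witnesses at distinct dates in $(\tau_p,\tau_{p+L})$. Only $L-1$ positions have dates there, so the witness of $i$ is $i+L$. Conjunct 4 then determines the cell symbols at $p+1,\dots,p+L$ in turn. This proves $H(p+L)$.

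At most $L$ positions follow the last such $p$. So a closed interval of length one contains at most $2L+1$ positions. By Proposition 4.7 and Lemma 4.4, the width is finite.

**If the machine accepts, the width is infinite.** Let $c_p=\mathit{acc}$ with $p=jL+1$, so that $j\ge1$. For $i\le p$, give position $i$ the date $(i-1)/L$ and the cell symbol $c_i$. Append $m$ positions with cell symbol $\mathit{acc}$ at distinct dates in $(\tau_p,\tau_p+1/L)$. Let the counter letters follow $v$ throughout.

This word satisfies $\Phi$. Indeed, a punctual formula required at $i$ has witness $i+L$ if $i+L\le p$, and otherwise its deadline lies beyond the last date. The $\#$-positions before $p$ satisfy $\mathbf G_{[0,1)}\neg\#$, and the others carry $\mathit{acc}$.

So the word has a run. In that run, conjunct 4 forces a punctual request at every position after the first. The last node therefore has at least $m$ obligations. Since EXPSPACE is closed under complement, Theorem 6.1 follows.

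**Satisfiability.** In conjunct 3, replace $\mathit{acc}\vee\mathbf G_{[0,1)}\neg\#$ by $\neg\mathit{acc}\wedge\mathbf G_{[0,1)}\neg\#$. The proof of $H(p)$ now applies whatever the machine does, so the width is always finite. It also applies to infinite words, so a model spells $c_1c_2\cdots$ with no $\mathit{acc}$ at a $\#$-position. Conversely, if the machine rejects, this sequence with dates $(i-1)/L$ is a model. The formula is thus satisfiable exactly when the machine rejects, which proves Theorem 6.2. ∎

### C.3 Proof of Proposition 6.3

Let $a\ne a'$ be letters. Given $\varphi$, put
$$\varphi'=(\mathbf G_{[1,1]}\top)\,\mathcal U\,(a\wedge\mathbf X\varphi).$$
If $\varphi$ is unsatisfiable, then $\varphi'$ has no accepting run, and the bound holds vacuously.

Otherwise, take $m+1$ letters $a'$ at distinct dates in $(0,1)$, then a letter $a$, then a shifted model of $\varphi$. This word satisfies $\varphi'$ and so has an accepting run. The Until obligation is kept at positions $2,\dots,m+1$, which leaves $m$ obligations of type $\mathbf G_{[1,1]}\top$ in one node.

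The nodes on accepting runs of $\varphi'$ are therefore bounded exactly when $\varphi$ is unsatisfiable, and this is undecidable [13]. ∎
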